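# An Algorithm Whose Whole Sequence Converges to a B-Stationary Point of the Mathematical Program with Linear Complementarity Constraints, and the Optimal Cost of Such Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a continuously differentiable function under affine and linear complementarity constraints, given a feasible point whose level set is bounded. We present a feasible algorithm whose whole sequence of iterates converges to a B-stationary point. No constraint qualification, isolated solution or Kurdyka–Łojasiewicz inequality is assumed. For a quadratic objective, a finishing step gives an exact local minimizer after finitely many iterations. Suppose that the feasible set has dimension $d\ge2$, that derivatives up to order $r\ge1$ are available, and that the $r$th has a known Lipschitz constant. Then the iterates are $\epsilon$-B-stationary after $O(\epsilon^{-(d-1)/(r+1)})$ evaluations. We prove that no method with convergent iterates, even a randomized one, has a smaller worst-case order. The algorithm samples the objective, and its constants grow at least exponentially with the size of the problem.

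**Key words.** MPEC, B-stationary point, convergence of iterates, evaluation complexity, lower bound.

## 1 Introduction

This paper concerns the mathematical program with equilibrium constraints (MPEC)

$$
\begin{array}{lll}
\text{minimize} & f(z)&\\
\text{subject to} & G_i(z)\ge0,\quad H_i(z)\ge0,\quad G_i(z)H_i(z)=0, & i=1,\dots,m,\\
& g_j(z)\le0, & j=1,\dots,p,\\
& h_l(z)=0, & l=1,\dots,q.
\end{array}\tag{1}
$$

Here $f:\Re^n\to\Re$ is continuously differentiable and $G_i,H_i,g_j,h_l$ are affine. We write $\mathcal F$ for the feasible set. Throughout, a point $z^0\in\mathcal F$ is given, and the level set
$$\mathcal L:=\{z\in\mathcal F: f(z)\le f(z^0)\}$$
is assumed bounded.

Fukushima and Tseng [7] proposed an $\epsilon$-active set algorithm for (1). Their main theorem assumes a uniform LICQ and bounded iterates. It asserts that every cluster point is B-stationary, and that a B-stationary point is reached finitely when $f$ is quadratic. They later reported [8] that the proof of the first assertion gives only M-stationarity, and they recovered B-stationarity for a modified algorithm under an error bound.

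The LICQ has since been weakened or removed in several settings. Kirches, Larson, Leyffer and Manns [11] and Birgin and Martínez [4] treat bound-constrained MPECs. Nurkanović and Leyffer [13] assume the MPEC-MFCQ and solve finitely many nonlinear programs to stationarity. Hu, Liu, Zeng and Zhang [10] give randomized methods for linear and quadratic objectives. Olikier and Waldspurger [14] show that projected gradient descent has B-stationary cluster points on any closed set.

For a general smooth objective and finitely computable steps, these results are about cluster points. Convergence of the whole sequence is known under further hypotheses, such as an isolated cluster point [14] or a Kurdyka–Łojasiewicz inequality [1, 2]. Without them, descent trajectories can circle forever, even in the absence of constraints [1].

Our aim is to replace "every cluster point" by "the limit" without such hypotheses, and to determine what this costs.

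- Theorem 2 gives an algorithm whose whole sequence converges to a B-stationary point for every continuously differentiable $f$ with $\mathcal L$ bounded. It needs no constraint qualification. For quadratic $f$, it reaches an exact local minimizer finitely. If $d=\dim\mathcal F\ge2$ and the $r$th derivative of $f$ is available with a known Lipschitz constant, the convergent sequence attains accuracy $\epsilon$ in $O(\epsilon^{-(d-1)/(r+1)})$ evaluations.
- Theorem 3 shows that this worst-case order is optimal among methods with convergent iterates, even under the uniform LICQ of [7]. In particular, for $d\ge6$, every method with the usual $O(\epsilon^{-2})$ bound fails to converge on some problem with a Lipschitz gradient.

We are not aware of an earlier determination of this cost, even for unconstrained minimization. The algorithm is implementable in the sense that every step is a finite computation. Its work is at least exponential in $n$ and $m$, so it is not a practical substitute for active-set methods.

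Several ideas are borrowed. Locating a stationary point by sampling the walls of shrinking boxes is due to Bubeck and Mikulincer [5], building on Vavasis [15]. Hollender and Zampetakis [9] refined it and obtained the exponent $(d-1)/2$ on a cube, for $r=1$ and a single prescribed accuracy. Our slowly increasing distance penalty follows these trapping methods and goes back to Ekeland [6]. Selecting the first admissible cell is the leftmost-path device of computability theory, and hiding a narrow trench from a method is an idea of [15]. What we add is a selection rule that stabilizes without losing the trap, a proof of B-stationarity of the limit, and a lower bound built from nested trenches of alternating slope.

As for notation, $\|\cdot\|$ is the Euclidean norm or the induced norm of a derivative. The symbols $\operatorname{dist}$ and $\operatorname{dist}_2$ denote distance in the maximum norm and in the Euclidean norm, and $t_+:=\max\{t,0\}$.

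## 2 Some Properties of the Feasible Set

A *branch* is the polyhedron obtained from (1) by choosing, for each $i$, one of $G_i,H_i$ and requiring it to vanish. There are at most $2^m$ branches, and their union is $\mathcal F$. Let $d$ be the larger of $2$ and the greatest dimension of a branch. Under the LICQ of [7], every nonempty branch has dimension $n-m-q$.

Since $\mathcal F$ is a finite union of polyhedra, its tangent cone $\mathcal T(z)$ at $z\in\mathcal F$ consists of the $u$ with $z+tu\in\mathcal F$ for all small $t\ge0$. Put
$$s(z):=\max\{-\nabla f(z)^Tu:\ u\in\mathcal T(z),\ \|u\|_\infty\le1\}.$$
We call $z$ *B-stationary* if $s(z)=0$, and *$\epsilon$-B-stationary* if $s(z)\le\epsilon$.

Small residuals do not by themselves give a B-stationary limit. For $f(x,y)=x^2-y$ on $\{x\ge0,\ y\ge0,\ xy=0\}$, we have $s(t,0)=2t$ for $t>0$, but $s(0,0)=1$. We therefore use a different criterion.

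Translate the variables so that $z^0=0$. A *cell of level $j\ge0$* is a cube $C=2^{-j}(a+[0,1]^n)$ with $a\in\mathbb Z^n$. Cells of one level are ordered lexicographically by $a$. The set
$$N(C):=\{z:\operatorname{dist}(z,C)\le2^{-j}\}$$
is a union of $3^n$ cells of level $j$.

The *wall set* $W_j$ is the union of $\{0\}$ and all the sets
$$P\cap\{z:z_i=t\},\qquad P\text{ a branch},\quad z_i\text{ not constant on }P,\quad t\in2^{-j}\mathbb Z.$$
Thus $W_j\subseteq W_{j+1}\subseteq\mathcal F$. For a cell $C$ of level $j$, the set $W_j\cap C$ is a union of at most $2n2^m+1$ polytopes of dimension at most $d-1$. Define
$$v(C):=\min\{f(z):z\in W_j\cap C\},$$
with $v(C)=+\infty$ if this set is empty.

The *exit set* of a closed box $D$ is
$$E(D):=D\cap\operatorname{cl}(\mathcal F\setminus D).$$
If $z\in(\mathcal F\cap D)\setminus E(D)$, then all feasible points near $z$ lie in $D$. A *descending arc* from $\bar z$ is a continuous map $\gamma:[0,1]\to\mathcal F$ with $\gamma(0)=\bar z$ and $f(\gamma(t))<f(\bar z)$ for all $t>0$.

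**Theorem 1** *(a) If the box $D$ is a union of cells of level $j$, then $E(D)\subseteq W_j$.*

*(b) Let $\bar z\in\mathcal F$ lie in closed boxes $D_j$ whose diameters tend to zero. Suppose that, for all $j$, $\bar z\notin E(D_j)$ and $f\ge f(\bar z)$ on $E(D_j)$. Then no descending arc starts at $\bar z$. Hence $\bar z$ is B-stationary, and it is a local minimizer of (1) if $f$ is real analytic.*

**Proof.** (a) Let $w\in E(D)$ be a limit of feasible points outside $D$. Along a subsequence, these points lie in one branch $P$ and violate one bound of $D$, say $z_i\le t$, where $t\in2^{-j}\mathbb Z$. Then $w\in P$, $w_i=t$, and $z_i$ is not constant on $P$.

(b) Let $\gamma$ be a descending arc from $\bar z$. Choose $j$ with $\gamma(1)\notin D_j$, and let $t$ be the last time at which $\gamma(t)\in D_j$. Then $\gamma(t)\in E(D_j)$. So $t>0$ and $f(\gamma(t))\ge f(\bar z)$, a contradiction.

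A direction $u\in\mathcal T(\bar z)$ with $\nabla f(\bar z)^Tu<0$ would give a straight descending arc. Hence $\bar z$ is B-stationary.

The curve selection lemma [12] states that any point in the closure of a semianalytic set is the initial point of a continuous arc that otherwise lies in the set. If $f$ is analytic, we apply it to $\{z\in\mathcal F:f(z)<f(\bar z)\}$ and conclude that $\bar z$ is not in the closure of this set. ■

## 3 A Cell-Trapping Algorithm

Let $Z:=\{z:\operatorname{dist}(z,\mathcal L)\le2\}$, a compact set that the algorithm need not know. The algorithm has an integer parameter $r\ge0$, which comes with the following assumption.

**(A$_r$)** If $r=0$, nothing further is assumed. If $r\ge1$, then $f$ is $r$ times continuously differentiable, and $D^rf$ is Lipschitz continuous on $Z$ with a known constant $L>0$.

An *evaluation* returns $f$ and its derivatives up to order $\max\{r,1\}$ at one point. Iteration $k=1,2,\dots$ uses the numbers
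$$\epsilon_k:=2^{-k},\qquad \tau_j:=3^{-j}\epsilon_k,\qquad \sigma_j:=\bigl(12-9(2/3)^j\bigr)\epsilon_k .$$
For $j\ge1$ they satisfy
$$\tau_{j-1}=3\tau_j,\qquad(\sigma_{j+1}-\sigma_j)2^{-j}=3\tau_j,\qquad6\epsilon_k\le\sigma_j\le12\epsilon_k.\tag{2}$$

A *probe* of a cell $C$ of level $j$, described in Note 1, returns a point $y(C)\in W_j\cap C$ and the value $\hat v(C):=f(y(C))\ge v(C)$. It returns $\hat v(C)=+\infty$ if $W_j\cap C$ is empty. The probe is *accurate* if
$$\hat v(C)\le v(C)+\tau_j.\tag{3}$$
In each iteration, a cell is probed once, when its value is first needed.

For two cells, put $e(C,C'):=\max_{z\in C}\operatorname{dist}(z,C')$. For every point $w$,
$$\operatorname{dist}(w,C')\le\operatorname{dist}(w,C)+e(C,C').\tag{4}$$

Iteration $k$ consists of the following steps.

**Step 1:** Start with $C=[0,1]^n$. While some cell $C'\subseteq N(C)$ of level $0$ has $\hat v(C')<\hat v(C)-\tau_0$, replace $C$ by the first such cell. Call the final cell $C_0$, and set $D_0:=N(C_0)$.

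[**Comment**: Every cell visited has $\hat v\le f(0)$ and so meets $\mathcal L$. No cell is visited twice. Hence the loop is finite, and all cells probed here or below lie in $Z$.]

**Step 2:** For $j=1,\dots,2k$, give each cell $C\subseteq D_{j-1}$ of level $j$ the score
$$Q(C):=\hat v(C)+\sigma_j\,e(C,C_{j-1}).$$
Let $C_j$ be the first of these cells with $Q(C)\le\min Q+\tau_j$, and set $D_j:=D_{j-1}\cap N(C_j)$.

[**Comment**: The minimum is finite, because $y(C_{j-1})\in W_j$ lies in a subcell of $C_{j-1}$. The box $D_j$ contains $C_j$ and is a union of cells of level $j$.]

**Step 3:** With $y:=y(C_{2k})$, let $z^k$ solve
$$\text{minimize}\quad\nabla f(y)^T(z-y)+13\epsilon_k\|z-y\|_\infty\qquad\text{subject to}\quad z\in\mathcal F\cap D_{2k}.\tag{5}$$
This takes one linear program per branch.

**Step 4** (only if $f$ is quadratic)**:** Let $V^k$ be the subspace orthogonal to the gradients of those $G_i,H_i,g_j,h_l$ that vanish at $z^k$. Let $X^k$ be the set of $z$ that satisfy the affine constraints of (1), make these same functions vanish, and have $\nabla f(z)\perp V^k$. This is a polyhedron contained in $\mathcal F$. Let $\tilde z^k$ be a point of $X^k$ nearest to $z^k$ in the maximum norm, or $z^k$ itself if $X^k$ is empty.

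**Note 1:** To probe a cell $C$ of level $j$, set
$$\delta:=\tau_j^2\quad\text{if }r=0,\qquad\qquad\delta:=\bigl(\tau_j/(2L)\bigr)^{1/(r+1)}\quad\text{if }r\ge1.$$
Cut each polytope of $W_j\cap C$ by a cubical grid of spacing $\delta/\sqrt n$ in its affine hull. The nonempty pieces, called *patches*, have Euclidean diameter at most $\delta$. Find a point $x$ in each patch by linear programming.

If $r=0$, the *candidate* of the patch is $x$. If $r\ge1$, it is a point that minimizes over the patch, to within $\tau_j/2$, the Taylor polynomial of degree $r$ of $f$ at $x$. For $r=1$ this is a linear program. For $r\ge2$ it is a finite search over a finer subdivision, using only the known polynomial. Let $y(C)$ be a candidate with the least value of $f$. If $0\in C$, then $0$ is a candidate.

For $r\ge1$, the Taylor error on a patch is at most $L\delta^{r+1}/(r+1)!\le\tau_j/4$, so (3) always holds. For $r=0$, we have $\hat v(C)\le v(C)+\tau_j^2\max_Z\|\nabla f\|$. In this case (3) holds at all levels once $\epsilon_k\max_Z\|\nabla f\|\le1$.

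**Note 2:** If all probes of iteration $k$ are accurate, then for $j=0,\dots,2k$,
$$f(w)+\sigma_{j+1}\operatorname{dist}(w,C_j)\ \ge\ \hat v(C_j)+\tau_j\qquad\forall\,w\in E(D_j).\tag{6}$$

We prove this by induction. Let $w\in E(D_0)$. Then $\operatorname{dist}(w,C_0)=1$, and by Theorem 1(a), $w\in W_0\cap C$ for a cell $C\subseteq N(C_0)$. By (3) and Step 1, $f(w)\ge\hat v(C_0)-2\tau_0$. Since $\sigma_1=6\tau_0$, (6) holds for $j=0$.

Now let $j\ge1$ and $e_j:=e(C_j,C_{j-1})$. A subcell of $C_{j-1}$ containing $y(C_{j-1})$ has score at most $\hat v(C_{j-1})+\tau_j$. Therefore
$$\hat v(C_j)+\sigma_je_j\le\hat v(C_{j-1})+2\tau_j.\tag{7}$$

Let $w\in E(D_j)$. If $w$ is interior to $N(C_j)$, then $D_j$ and $D_{j-1}$ agree near $w$, so $w\in E(D_{j-1})$. By (4), the induction hypothesis and (7),
$$f(w)+\sigma_j\operatorname{dist}(w,C_j)\ge\hat v(C_{j-1})+3\tau_j-\sigma_je_j\ge\hat v(C_j)+\tau_j,$$
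which implies (6).

Otherwise $\operatorname{dist}(w,C_j)=2^{-j}$. By Theorem 1(a), $w\in W_j\cap C$ for a cell $C\subseteq D_j$ of level $j$. By (4), $e(C,C_{j-1})\le2^{-j}+e_j$. Since $Q(C)\ge Q(C_j)-\tau_j$, we obtain
$$f(w)\ge\hat v(C)-\tau_j\ge\hat v(C_j)-\sigma_j2^{-j}-2\tau_j.$$
Adding $\sigma_{j+1}2^{-j}$ and using (2) gives (6).

**Note 3:** Suppose that all probes of iteration $k$ are accurate, that $\nabla f$ is Lipschitz continuous on $Z$ with constant $L'$, and that $2^k\ge3nL'$. Then
$$s(z^k)\le14\epsilon_k.\tag{8}$$

Indeed, the sides of $D_{2k}$ have length at most $3\cdot4^{-k}$, so $\|\nabla f(z)-\nabla f(y)\|_1\le\epsilon_k$ on $D_{2k}$. The optimal value of (5) is at most zero, because $y$ is feasible for it. Hence
$$f(z^k)\le f(y)-12\epsilon_k\|z^k-y\|_\infty\le\hat v(C_{2k})-\sigma_{2k+1}\operatorname{dist}(z^k,C_{2k}).$$
By (6), $z^k\notin E(D_{2k})$. Every $u\in\mathcal T(z^k)$ is therefore a feasible direction for (5) at $z^k$, and optimality gives $\nabla f(y)^Tu\ge-13\epsilon_k\|u\|_\infty$. Replacing $\nabla f(y)$ by $\nabla f(z^k)$ yields (8).

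## 4 Convergence of the Whole Sequence to a B-Stationary Point

Each iteration makes all its choices afresh. The proof below shows that, at any fixed level, the choice changes only finitely often. The evaluations are counted in Lemma 1, which follows the proof.

**Theorem 2** *Let $\mathcal L$ be bounded, and run the algorithm with a parameter $r$ for which (A$_r$) holds. (The choice $r=0$ is allowed for every continuously differentiable $f$.)*

*(a) The whole sequence $\{z^k\}\subseteq\mathcal F$ converges to a point $z^*\in\mathcal L$ from which no descending arc starts. In particular, $z^*$ is a B-stationary point of (1), and it is a local minimizer if $f$ is real analytic.*

*(b) Let $r\ge1$. For every $\epsilon\in(0,1)$, after at most $c\,\epsilon^{-(d-1)/(r+1)}$ evaluations, the current iterate and all later ones are $\epsilon$-B-stationary. The constant $c$ depends only on $n,m,r,L$, the diameter of $\mathcal L$, and a Lipschitz constant $L'$ of $\nabla f$ on $Z$.*

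*(c) If $f$ is quadratic, then $\tilde z^k$ is a local minimizer of (1), and hence B-stationary, for all sufficiently large $k$.*

**Proof.** By Note 1, all probes are accurate for large $k$. We consider only such $k$.

(a) We claim that, for each $j$, the pair $(C_j,D_j)$ is the same for all sufficiently large $k$.

Only finitely many cells of level $0$ lie in $Z$. Once $2\tau_0$ is smaller than every positive difference between their values $v$, inequality (3) gives, whenever $v(C)$ is finite,
$$\hat v(C')<\hat v(C)-\tau_0\quad\Longleftrightarrow\quad v(C')<v(C).$$
From then on, Step 1 follows the same path in every iteration. This proves the claim for $j=0$.

Let $j\ge1$, and suppose that $(C_{j-1},D_{j-1})$ no longer changes. Among the cells $C\subseteq D_{j-1}$ of level $j$, let $\mathcal M$ consist of those that minimize the pair $(v(C),e(C,C_{j-1}))$ lexicographically. Let $(\bar v,\bar e)$ be the minimum. Neither $\mathcal M$ nor $(\bar v,\bar e)$ depends on $k$. Put $\bar Q:=\bar v+\sigma_j\bar e$. There are three cases.

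- If $C\in\mathcal M$, then $\bar Q\le Q(C)\le\bar Q+\tau_j$.
- If $C\notin\mathcal M$ and $v(C)=\bar v$, then $e(C,C_{j-1})\ge\bar e+2^{-j}$, since these numbers are integer multiples of $2^{-j}$. By (2), $Q(C)>\bar Q+2\tau_j$.
- If $v(C)>\bar v$, then $Q(C)>\bar Q+2\tau_j$ for large $k$, since $\sigma_j$ and $\tau_j$ tend to zero as $k\to\infty$.

For large $k$, the cells passing the test of Step 2 are thus exactly those of $\mathcal M$, and $C_j$ is the first of them. The claim follows.

Denote the eventual pairs by $(C_j^*,D_j^*)$. The boxes $D_j^*$ are nested, with sides of length at most $3\cdot2^{-j}$, so they have a single common point $z^*$. For each $j$ and all large $k$, we have $z^k\in D_{2k}\subseteq D_j^*$. Hence $z^k\to z^*$, and $z^*\in\mathcal F$.

Put $v_j:=v(C_j^*)$. Since $W_{j-1}\subseteq W_j$, some subcell $C$ of $C_{j-1}^*$ has $v(C)\le v_{j-1}$, and for it $e(C,C_{j-1}^*)=0$. The description of $\mathcal M$ therefore gives
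$$v_j\le v_{j-1},\qquad\text{and}\qquad v_j=v_{j-1}\ \Longrightarrow\ C_j^*\subseteq C_{j-1}^*.\tag{9}$$
The value $v_j$ is attained in $D_j^*$, so $v_j$ decreases to $f(z^*)$. In particular, $f(z^*)\le v_0\le f(0)$. Letting $k\to\infty$ in (6), with $j$ fixed, yields
$$f(w)\ge v_j\ge f(z^*)\qquad\forall\,w\in E(D_j^*).\tag{10}$$

Suppose that $z^*\in E(D_j^*)$ for some $j$, and take the least such $j$. Then (10) gives $v_j=f(z^*)$, so $v_i=v_j$ for all $i\ge j$. By (9), the cells $C_i^*$, $i\ge j$, are nested. Thus $z^*\in C_j^*$, which lies in the interior of $N(C_j^*)$. For $j=0$, this contradicts $z^*\in E(D_0^*)$. For $j\ge1$, it shows that $D_j^*$ and $D_{j-1}^*$ agree near $z^*$. Then $z^*\in E(D_{j-1}^*)$, contrary to the choice of $j$.

So $z^*$ lies in none of the exit sets, and Theorem 1(b) applies.

(b) For $r\ge1$, the probes are accurate in every iteration. Let $k$ be the least positive integer with $2^k\ge\max\{3nL',14/\epsilon\}$. By (8), $z^k$ and all later iterates are $\epsilon$-B-stationary. Lemma 1 bounds the number of evaluations.

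(c) Here $\nabla f$ is Lipschitz continuous, so $s(z^k)\to0$ by (8). The pair $(V^k,X^k)$ is determined by the set of constraints active at $z^k$. Consider an active set that occurs infinitely often, with pair $(V,X)$. Its constraints are active at $z^*$ as well. For the corresponding $k$, we have $V\subseteq\mathcal T(z^k)$, so
$$|\nabla f(z^k)^Tu|\le s(z^k)\|u\|_\infty\qquad\forall\,u\in V.$$
Passing to the limit gives $z^*\in X$. There are finitely many active sets, so $z^*\in X^k$ for all large $k$.

It follows that $\|\tilde z^k-z^k\|_\infty\le\|z^*-z^k\|_\infty$, and $\tilde z^k\to z^*$. The segment from $z^*$ to $\tilde z^k$ lies in $X^k$ and its direction lies in $V^k$, so $f$ is constant on it. By (a), $z^*$ is a local minimizer. Every feasible point close enough to $z^*$ with the same objective value is also a local minimizer. ■

**Lemma 1** *Under the assumptions of Theorem 2 with $r\ge1$, iterations $1,\dots,k$ use at most $c\,2^{k(d-1)/(r+1)}$ evaluations, where $c$ depends only on $n,m,r,L$ and the diameter of $\mathcal L$.*

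**Proof.** An iteration probes at most $(\operatorname{diam}\mathcal L+4)^n$ cells of level $0$ and at most $6^n$ cells of each further level. A probe at level $j$ treats at most $2n2^m+1$ polytopes. Each has at most $(2+n2^{-j}/\delta)^{d-1}$ patches, and each patch needs two evaluations. Since $r\ge1$,
$$2^{-j}/\delta=(2^{k+1}L)^{1/(r+1)}\bigl(3^{1/(r+1)}/2\bigr)^j\le(2^{k+1}L)^{1/(r+1)}(\sqrt3/2)^j .$$
Summing over $j\le2k$ shows that iteration $k$ uses $O(k+2^{k(d-1)/(r+1)})$ evaluations. As $d\ge2$, summing over the iterations gives the bound. ■

If only convergence is wanted, one may replace every $W_j$ by $\mathcal F$. This is an exhaustive local search with stable tie-breaking, and the same proofs give the exponent $d/(r+1)$. The walls save one dimension. The next section shows that nothing more can be saved.

## 5 Optimality of the Evaluation Bound

A *method* chooses query points one at a time, as measurable functions of a random seed and of the earlier answers. The answer at $z$ may be any information determined by the germ of $f$ at $z$, such as all existing derivatives. The *iterates* of the method form a subsequence of its feasible query points. One extra evaluation per iteration, at $z^k$, puts our algorithm in this form.

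We use the constraints
$$z=(x,y)\in\Re^d\times\Re^d,\qquad x_i\ge0,\quad y_i\ge0,\quad x_iy_i=0,\qquad i=1,\dots,d,\tag{11}$$
with $z^0=0$. The feasible set has dimension $d$. The uniform LICQ of [7] holds, because the gradients of the $G_i$ and $H_i$ are distinct coordinate vectors.

**Theorem 3** *For $d\ge2$ and $r\ge1$, there is a constant $L=L(d,r)$ with the following property. Let a method be given, together with a positive integer-valued function $K$ such that*
$$\liminf_{\epsilon\downarrow0}K(\epsilon)\,\epsilon^{(d-1)/(r+1)}=0.\tag{12}$$
*Then there is an objective $f$ for the constraints (11), with $D^rf$ being $L$-Lipschitz on $\Re^{2d}$, $\nabla f$ being $L$-Lipschitz on $Z$, and $\mathcal L\subseteq\{z:\|z\|\le3\}$, for which almost surely at least one of the following fails:*

*(i) the iterates converge;*

*(ii) for all sufficiently small $\epsilon$, the first $K(\epsilon)$ queries include an $\epsilon$-B-stationary iterate.*

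**Proof.** We take $f(x,y)=\varphi(x-y)$. The map $(x,y)\mapsto u=x-y$ is a norm-preserving bijection from $\mathcal F$ onto $\Re^d$. At any feasible point, tangent directions can increase or decrease each $u_i$ independently at unit speed. Hence $s(x,y)=\|\nabla\varphi(u)\|_1\ge\|\nabla\varphi(u)\|$. We refer to a query by its image $u$, and we compare runs on different objectives by giving them the same seed. Enlarging $K$ by a logarithmic term, we may assume $K(\epsilon)\to\infty$.

Each stage of the construction starts from a flat-bottomed trench. We tilt the bottom slightly toward one end, and then dig in it a thinner trench that the method is unlikely to find in time.

*Building blocks.* Put $\nu:=r+1$, and let $c$ denote constants that depend only on $d$ and $r$. Call a nonvanishing $C^\nu$ map $\Theta$ *regular* if
$$\|D^i\Theta\|\le c\|\Theta\|^{1-i},\qquad i=1,\dots,\nu.$$
By the chain rule, $\|\Theta\|$ is then regular, and so is $\lambda\|\Theta\|$ for $0<\lambda\le1$. Moreover, $\|D^i(\|\Theta\|^\nu)\|\le c\|\Theta\|^{\nu-i}$ for $i\le\nu$.

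For a segment $I$, choose orthonormal coordinates $(t,u')$ in which $I=[0,\ell]\times\{0\}$, and put
$$\rho_I:=\bigl(\|u'\|^{2\nu}+\operatorname{dist}(t,[0,\ell])^{2\nu}\bigr)^{1/(2\nu)}.$$
This function is convex, and $\operatorname{dist}_2(\cdot,I)/\sqrt2\le\rho_I\le\operatorname{dist}_2(\cdot,I)$. Since $\|D^i(\rho_I^{2\nu})\|\le c\rho_I^{2\nu-i}$ for $i\le\nu$, it is regular off $I$. For $w>0$, the function $\rho_I-w$ is then regular wherever it is positive.

Fix a smooth probability density $\mu$ with mean $1$ and support in $[1/2,2]$. Define the smoothed minimum
$$M(\alpha,\beta):=\int\min\{t\alpha,\beta\}\,\mu(t)\,dt\qquad(\alpha,\beta\ge0).$$
It is homogeneous of degree one and lies between $\frac12\min\{\alpha,\beta\}$ and $\min\{\alpha,\beta\}$. It equals $\min\{\alpha,\beta\}$ when one argument is at least twice the other. For $\alpha,\beta>0$ it is smooth, and its partial derivatives are nonnegative and not both zero.

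If $\alpha$ and $\beta$ are positive regular functions, then $M(\alpha,\beta)$ is regular. Where one exceeds twice the other, this is immediate. Elsewhere $\alpha$, $\beta$ and $M$ are comparable, and it follows from the chain rule and homogeneity.

*The induction.* We construct functions $\varphi_j$, segments $I_j$, and numbers $0<w_j\le2^{-j-3}$ and $\theta_j>0$. Write
$$\beta_j:=\rho_{I_j}-w_j,\qquad S_j:=\{\beta_j\le0\},\qquad U_j:=\{\beta_j<\theta_j\},$$
and let $\mathbf e$ be the first coordinate vector. The following properties will hold.

- (P1) $U_j\subseteq U_0$, $\varphi_j=(\beta_j)_+^\nu$ on $U_j$, and $\varphi_j=\varphi_0$ outside $U_0$.
- (P2) $\varphi_j$ is $C^r$, $D^r\varphi_j$ is locally Lipschitz, and $\nabla\varphi_j\ne0$ outside $S_j$.
- (P3) The endpoints of $I_j$ are within $\sum_{i<j}w_i/2\le1/8$ of $\mathbf e$ and $-\mathbf e$.

Start with $I_0=[-\mathbf e,\mathbf e]$, $w_0=1/8$, $\theta_0=1$ and $\varphi_0=(\beta_0)_+^\nu$. Then $\|u\|<3$ on $U_0$.

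Suppose that stage $j$ is given, and put $\kappa:=2^{-j-2}$. Let $b$ be the endpoint of $I_j$ near $(-1)^j\mathbf e$, and let $a$ be the other endpoint.

*Tilting.* Fix a smooth $\eta:\Re\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. For a small $\epsilon^{(j)}>0$, put $\lambda:=2(\epsilon^{(j)})^{1/\nu}$, $K_j:=K(\epsilon^{(j)})$, and
$$\psi:=\varphi_j+\eta(\beta_j/\theta_j)\,\lambda^\nu\|\Phi\|^\nu .\tag{13}$$
The smooth map $\Phi:\Re^d\to\Re^d$ is chosen below. It equals $u-b$ outside the ball of radius $w_j/2$ about $b$. This ball lies in the interior of $S_j$, so $\psi$ does not depend on the choice of $\Phi$ outside $S_j$.

By (P1), (P2) and the growth of $\varphi_0$, the norm $\|\nabla\varphi_j\|$ has a positive lower bound on $\{\beta_j\ge\theta_j/3\}$. Using also (12), we can therefore choose $\epsilon^{(j)}$ so that:

- $\lambda\le w_j/100$;
- outside $S_j$, the derivatives of $\psi-\varphi_j$ of orders $0,\dots,\nu$ have norm at most $\kappa$;
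- $\|\nabla\psi\|>\epsilon^{(j)}$ on $\{\beta_j\ge\theta_j/3\}$;
- the points within $12\lambda$ of any given line fill at most the fraction $\kappa/K_j$ of any ball of radius $w_j/2$.

The last condition can be met because this fraction is at most $c(\lambda/w_j)^{d-1}$, and $\lambda^{d-1}=2^{d-1}(\epsilon^{(j)})^{(d-1)/\nu}$.

On $\{\beta_j\le\theta_j/3\}$, the cutoff in (13) equals one and has zero gradient. Convexity of $(\beta_j)_+^\nu$ gives $\nabla\varphi_j(u)^T(u-b)\ge0$ there. So at points of this set with $\|u-b\|>w_j/2$,
$$\|\nabla\psi(u)\|\ge\nu\lambda^\nu\|u-b\|^{r}.$$
Consequently $\nabla\psi\neq0$ outside $S_j$, and for all $u$,
$$\|\nabla\psi(u)\|\le\epsilon^{(j)}\quad\Longrightarrow\quad\|u-b\|<1/2.\tag{14}$$

*Hiding the minimizer.* For $t=0,\dots,K_j$, we construct a map $\Phi^t$ and a point $b^t$ in an open ball $O^t$, with $\Phi^t(u)=u-b^t$ on $O^t$. Let $\psi^t$ be (13) with $\Phi=\Phi^t$. We require that the first $t$ queries on $\psi^t$ include $b^t$ with probability less than $\kappa$. Start with $b^0=b$ and $\Phi^0(u)=u-b$, and let $O^0$ be the open ball of radius $w_j/2$ about $b$.

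Given step $t$, choose a closed ball $B^t\subset O^t$, with center $b^t$ and radius $\delta_t$, that the first $t$ queries on $\psi^t$ hit with probability less than $\kappa$. This is possible by continuity of probability along shrinking balls. Fix a smooth $\chi:\Re^d\to[0,1]$ that equals $1$ for $\|u\|\le1/2$ and has support in the open unit ball. Choose $b^{t+1}$ with
$$\|b^{t+1}-b^t\|\le\frac{\delta_t}{8\max\{1,\sup\|\nabla\chi\|\}}$$
so that query $t+1$ on $\psi^t$ equals $b^{t+1}$ with probability zero. Only countably many points are excluded. Set
$$\Phi^{t+1}(u):=\Phi^t(u)-\chi\bigl((u-b^t)/\delta_t\bigr)(b^{t+1}-b^t),$$
and let $O^{t+1}$ be the open ball of radius $\delta_t/2$ about $b^t$.

If the first $t$ queries on $\psi^t$ miss $B^t$, then the runs on $\psi^t$ and $\psi^{t+1}$ have the same first $t+1$ queries. Almost surely none of these is $b^{t+1}$. So the requirement holds for $t+1$.

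Let $\Phi$ and $b'$ be the final map and point, and let $\psi_j$ be the resulting function (13). The shells $B^t\setminus O^{t+1}$ are disjoint, and $D\Phi$ is the identity off them. On shell $t$, it differs from the identity by at most $1/8$ in norm, while $\|\Phi\|\le2\delta_t$ and $\|D^i\Phi\|\le c\delta_t^{1-i}$. Thus both $\Phi(u)$ and $D\Phi(u)(u-b')$ lie within $\|u-b'\|/8$ of $u-b'$, and $\Phi$ is regular off $b'$. The function $\alpha:=\lambda\|\Phi\|$ is therefore regular off $b'$ and satisfies
$$\tfrac78\lambda\|u-b'\|\le\alpha(u)\le\tfrac98\lambda\|u-b'\|,\qquad\nabla\alpha(u)^T(u-b')>0\quad(u\ne b').\tag{15}$$
On $S_j$ we have $\psi_j=\alpha^\nu$.

*Digging.* For $a'$ in the open ball of radius $w_j/2$ about $a$, consider
$$\Gamma(a'):=\{u:\operatorname{dist}_2(u,[b',a'])\le4\lambda\|u-b'\|\}.$$
We have $\|a'-b'\|\le3$. Hence a point $u\ne b'$ can lie in $\Gamma(a')$ only if $a'$ is within $12\lambda$ of the line through $b'$ and $u$. Averaging over $a'$, we find one for which the first $K_j$ queries on $\psi_j$ hit $\Gamma(a')$ with probability less than $2\kappa$. Set $I_{j+1}:=[b',a']$ and
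$$\Omega_j:=\{\rho_{I_{j+1}}-w_{j+1}\le2\alpha\}.$$
As $w_{j+1}\downarrow0$, these closed sets decrease to a subset of $\Gamma(a')$, by (15). So we can fix $w_{j+1}\le w_j/100$ such that
$$\Pr\{\text{the first }K_j\text{ queries on }\psi_j\text{ hit }\Omega_j\}<2^{-j-1}.\tag{16}$$

For $u\in\Omega_j$, the distance $\Delta:=\operatorname{dist}_2(u,I_{j+1})$ satisfies $\Delta\le2w_{j+1}+4\lambda(\Delta+3)$, whence $\Delta<w_j/2$. Since $I_{j+1}$ lies within $w_j/2$ of $I_j$, the set $\Omega_j$ lies in the interior of $S_j$. Define
$$
\varphi_{j+1}:=\begin{cases}M\bigl(\alpha,(\beta_{j+1})_+\bigr)^\nu&\text{on }S_j,\\ \psi_j&\text{elsewhere,}\end{cases}
\qquad\quad\theta_{j+1}:=\lambda w_{j+1}/4 .
$$
Then $\varphi_{j+1}=\psi_j$ outside $\Omega_j$.

Where $0<\beta_{j+1}<\theta_{j+1}$, we have $\|u-b'\|>w_{j+1}$, so $\alpha\ge2\beta_{j+1}$ by (15). Hence $U_{j+1}\subseteq\Omega_j\subseteq U_j$, and $\varphi_{j+1}=(\beta_{j+1})_+^\nu$ on $U_{j+1}$. This gives (P1).

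The smoothness in (P2) holds on each of the open sets $U_{j+1}$, $(\operatorname{int}S_j)\setminus S_{j+1}$ and $\Re^d\setminus\Omega_j$, which cover $\Re^d$. On $S_j\setminus S_{j+1}$, both $\alpha$ and $\beta_{j+1}$ have positive derivative in the direction $u-b'$, by (15) and by convexity respectively. So $\nabla\varphi_{j+1}\ne0$ there. Outside $S_j$, we have $\nabla\varphi_{j+1}=\nabla\psi_j\ne0$. This proves (P2), and (P3) holds by the choice of $a'$ and $b'$.

*Passing to the limit.* On $S_j$, we have $\varphi_j=0$ and $0\le\varphi_{j+1}\le\alpha^\nu\le(5\lambda)^\nu\le2^{-j-2}$. By regularity, the derivatives of $\varphi_{j+1}$ up to order $\nu$ are bounded almost everywhere on $S_j$ by a constant $c$ independent of $j$. Outside $S_j$, the values and these derivatives change by at most $2^{-j-2}$ in stage $j$.

It follows that $\varphi_j$ converges uniformly to a function $\varphi$ with $|\varphi-\varphi_0|\le1/2$. The $D^r\varphi_j$ have a common Lipschitz constant, and the lower derivatives are uniformly bounded on bounded sets. By the Arzelà–Ascoli theorem, $\varphi$ is $C^r$ with the same bounds. Also, $\varphi(0)\le1/2$, while $\varphi=\varphi_0\ge1$ outside $U_0$. Thus $f$ has the stated properties.

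All changes made after $\psi_j$ is defined lie in $\Omega_j$, so $\varphi=\psi_j$ on the open set $\Re^d\setminus\Omega_j$. By (16) and the Borel–Cantelli lemma, almost surely, for all large $j$, the first $K_j$ queries on $\psi_j$ miss $\Omega_j$. They then coincide with the first $K_j$ queries on $\varphi$. By (14) and (P3), each of them with $\|\nabla\varphi\|\le\epsilon^{(j)}$ lies within $5/8$ of $(-1)^j\mathbf e$.

On this event, suppose that (ii) holds. For each large $j$, pick an $\epsilon^{(j)}$-B-stationary iterate among the first $K_j$ queries, and let $k_j$ be its index. If one index occurred infinitely often, that iterate would have $\nabla\varphi=0$. Since $K_j\to\infty$, it would then lie within $5/8$ of both $\mathbf e$ and $-\mathbf e$, which is impossible. Hence $k_j\to\infty$. The iterates visit two disjoint closed balls infinitely often, so (i) fails. ■

Theorem 3 also excludes bounds $c_f\,\epsilon^{-a}$ with $a<(d-1)/(r+1)$ and a constant depending on $f$: take $K(\epsilon)=\lceil\epsilon^{-a'}\rceil$ with $a'$ between the two exponents. For $r=1$ and $d\ge6$, this covers $a=2$.

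The proof applies equally to unconstrained minimization of $\varphi$. There, regularization methods of order $r$ need $O(\epsilon^{-(r+1)/r})$ evaluations [3]. Any method with that bound must therefore fail to converge on some objective with a Lipschitz $r$th derivative once $d>1+(r+1)^2/r$.

## 6 Conclusion

For MPEC (1) with a feasible starting point and a bounded level set, B-stationarity of cluster points can be strengthened to convergence of the whole sequence to a B-stationary point. This requires no constraint qualification and only continuous differentiability of the objective. For feasible sets of dimension $d\ge2$ and objectives whose $r$th derivative is available with a known Lipschitz constant, the optimal worst-case order of a convergent method is $\epsilon^{-(d-1)/(r+1)}$ evaluations. Convergent iterates and a dimension-free exponent thus cannot both be guaranteed on this class. We have not optimized the dependence of the constants on $n$ and $m$, and we make no claim about numerical performance.
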